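\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}

\title{Identifiability of Structural Equation Models for Stationary Time Series Observed through Unknown Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal dependence in the errors can orient the edges of a Gaussian structural equation model. The usual argument needs the series to be seen directly, whereas in practice each has often been smoothed, delayed or adjusted in its own way. We study a stationary linear Gaussian model with independent errors in which every coordinate is observed, without additive noise, through its own unknown nonparametric filter. For generic error spectra, we determine exactly which weight matrices are identifiable up to units and the labelling of the equations. The criterion covers every nonsingular system, allows feedback, and needs neither faithfulness nor generic weights. The only obstructions are a bottleneck of two errors and two kinds of loop, and each of them destroys identifiability for all spectra. For a directed acyclic graph (DAG) in which no edge has zero total effect, generic values of the spectra at two frequencies identify, among acyclic models, every edge that lies on a cycle of the skeleton. Within the Markov equivalence class, nothing more can be identified. Under the same conditions and in fixed dimension, an immersion posterior recovers these edges consistently.
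\end{abstract}

\section{Introduction}

A central aim of multivariate time series analysis is to learn which variables act on which. When effects are fast relative to the sampling interval, they are described by a contemporaneous structural equation model (SEM). For independent Gaussian observations, even a faithful DAG is determined only up to Markov equivalence \citep{verma1990}. Further orientations require something more, such as non-Gaussian errors \citep{shimizu2006} or equal error variances \citep{peters2014}.

\citet{roy2025} use the temporal dependence itself. Their errors are independent stationary processes, and they show that a DAG is identified among SEMs with feedback when the error spectra are linearly independent. The mechanism is that of second-order blind source separation, where pairwise non-proportional spectra suffice \citep{tong1991,belouchrani1997}: one constant matrix diagonalizes the spectral density at all frequencies. A common mixing matrix plays the same role in linear models for several environments \citep{rothenhausler2015,gamella2022}.

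In the fields for which this model is intended, the structural variables are often not what is recorded. Economic series are seasonally adjusted one at a time, which distorts the relations between them \citep{sims1974,wallis1974}. In functional neuroimaging, each region is seen through its own hemodynamic response, and the variation of this response is a well-known obstacle to causal inference \citep{david2008,ramsey2010}. \citet{roy2025} also report that decorrelating each series separately did not help the methods they compared. All of these operations apply a different filter to each coordinate. In general no constant matrix then diagonalizes the spectral density, and the identification argument fails. Leads and lags are of no help either, since a filter can contain any delay.

Existing results for related problems use additional structure. Classical calibration of sensor gains uses a known array geometry \citep{paulraj1985}. \citet{lerner2026} prove uniqueness of an acyclic spectral factor whose filters have Gaussian shape. \citet{bae2026} identify a graph from indirect neuroimaging data by way of a consistent reconstruction of the latent signal. \citet{heurtebise2025} let the weights vary between views, but their second-order theory uses correlation between the views, and distinct frequencies of a stationary process are uncorrelated. We know of no earlier characterization of what can be learned about a contemporaneous SEM when both the filters and the error spectra are unknown functions.

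This article gives such a characterization, for Gaussian series with no hidden variables and no additive measurement noise. Its contributions are the following.
\begin{enumerate}
\item For generic error spectra, a weight matrix is identifiable, up to units and the labelling of equations, if and only if it contains no \emph{ring}, an explicit pattern defined in Section~\ref{sec:rings}. The result holds for every nonsingular system. Both the true and the competing models may have feedback, and the competing spectra need not be generic.
\item For a DAG in which no edge has zero total effect, the criterion becomes graphical. Moreover, for generic spectra every edge on a cycle of the skeleton is identified among acyclic models, and this is sharp within the Markov equivalence class. Thus the direction between two variables is never identified, while a complete DAG on three or more variables generically is.
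\item In fixed dimension, these edges are recovered by an immersion map applied to a posterior for the spectral density at two frequencies. The filters need not be modelled.
\end{enumerate}

Section~\ref{sec:model} introduces the model and the obstructions. Section~\ref{sec:ident} states the identifiability theorems, Section~\ref{sec:post} treats the posterior, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Incorporating unknown filters in the stationary model}
\label{sec:model}

Let $p\ge2$ and consider
\begin{equation}
Y_t-WY_t=Z_t,\qquad X_{j}=h_j*Y_j,\quad j=1,\dots,p, \label{eq:model}
\end{equation}
where only $X$ is observed. The real matrix $W$ has zero diagonal, $B=I-W$ is invertible, and $A=B^{-1}$. The graph $\cG$ of $W$ has an edge $i\to j$ when $W_{ji}\ne0$. The coordinates of $Z$ are independent centered stationary Gaussian processes with positive continuous spectral densities $g_1,\dots,g_p$. The $j$th filter has a continuous, nonvanishing transfer function $h_j$ on $[-\pi,\pi]$, with $h_j(-\omega)=\overline{h_j(\omega)}$. It need not be causal. The model of \citet{roy2025} is the case $h_j\equiv1$.

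Write $G=\Diag(g)$ and $H=\Diag(h)$, and use the same convention for other vectors. The law of $X$ is determined by, and determines, the spectral density matrix
\begin{equation}
F(\omega)=H(\omega)\,A\,G(\omega)A^{\T}H(\omega)^*. \label{eq:F}
\end{equation}
We call $W'$ a \emph{competitor} if it yields the same $F$ for some spectra $g'$ and filters $h'$ of the above kind. Its matrices are denoted by $A'$ and $B'$.

Units of measurement and labels of errors cannot be identified. Accordingly, we write $A'\sim A$ if $A'$ arises from $A$ by rescaling rows and columns and permuting columns. We say that $W$ is \emph{identified} if $A'\sim A$ for every competitor. With feedback, the permutation is the familiar freedom to assign equations to variables \citep{lacerda2008}. If $W$ is acyclic, no nontrivial row permutation of $I-W$ has a nowhere zero diagonal \citep{shimizu2006}. In that case $A'\sim A$ means that $W'=DWD^{-1}$ for a diagonal $D$, so the graphs coincide.

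To see what survives filtering, suppose that $W$ is acyclic. For an ordering $\sigma$ of the variables and a positive definite Hermitian $F$, let $L^\sigma(F)$ contain the coefficients from regressing each variable on its predecessors. It is the unique matrix, strictly lower triangular in the order $\sigma$, for which $(I-L)F(I-L)^*$ is diagonal. For invertible diagonal $H$,
\begin{equation}
L^\sigma(HFH^*)=HL^\sigma(F)H^{-1}. \label{eq:equiv}
\end{equation}
In a correct ordering the edge $i\to j$ thus has coefficient $W_{ji}h_j(\omega)/h_i(\omega)$, an essentially arbitrary function. Now traverse a cycle of the skeleton, and define its \emph{gain} as the product of the coefficients of the forward edges divided by that of the backward edges. The filters cancel, so the gain is constant in $\omega$. Gains are the classical invariants of diagonal similarity \citep{saunders1978}. The difficulty is to decide when a wrong ordering, or a model with feedback, can reproduce the same constraints.

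\subsection{Cores and rings}
\label{sec:rings}

An invertible matrix is \emph{connected} if the bipartite graph of its nonzero entries is connected. Thus $A$ is connected exactly when $B$ is, that is, when the skeleton of $\cG$ is.

\begin{defn}
An $n\times n$ matrix $A_0$, $n\ge2$, is a \emph{core} of an invertible matrix $A$ if there are a partition $S_1,\dots,S_n$ of the rows, nonzero vectors $v_a$ supported in $S_a$, and a set $J$ of $n$ columns such that
\[
A_{\cdot J}=VA_0,\qquad V=[v_1,\dots,v_n],
\]
and each column outside $J$ is supported in a single part.
\end{defn}

In words, $n$ errors are mixed by $A_0$, and each of the $n$ outputs drives a separate subsystem. Every matrix is a core of itself.

For $n\ge3$, a \emph{cycle matrix} is an invertible matrix whose columns, after permuting rows and columns, are
\begin{equation}
x_ke_k+y_ke_{k+1},\qquad x_ky_k\ne0,\quad k\in\mathbb{Z}/n\mathbb{Z}, \label{eq:cycle}
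\end{equation}
where the $e_k$ are the unit vectors. Its gain is $c=\prod_k(-y_k/x_k)$. The determinant of \eqref{eq:cycle} is $(1-c)\prod_kx_k$, so $c\neq1$. Another way of writing the matrix in this form gives $c$ or $1/c$.

\begin{defn}
A \emph{ring} of $A$ is a core $A_0$ such that either $n=2$, or $n\ge3$ and one of $A_0$ and $A_0^{-\T}$ is a cycle matrix with gain different from $-1$.
\end{defn}

For example, a disconnected system has a ring of order two. A directed loop whose weights have product different from $-1$ is a ring. If $p\geq3$ and neither $A$ nor $B$ has a zero entry, there is no ring. Cores and cycle matrices are analogous to the $2$-separations and whirls of matroid theory \citep{tutte1966}, although we use no result from that theory.

\section{Identifiability}
\label{sec:ident}

Some diversity among the spectra is needed, since every ordering fits when all of them are proportional. Lemma~\ref{lem:generic} constructs two nonzero polynomials $\Delta_W$ and $\Delta_W^{\rm dag}$, depending only on $W$, whose zeros contain the exceptional values.

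\vskip8pt
\noindent\underline{Alternative conditions on the true spectra:}
\begin{description}
\item[(S1)] No nonzero homogeneous polynomial vanishes at $g(\omega)$ for all $\omega$.
\item[(S2)] $\Delta_W(g(\omega_1),\dots,g(\omega_q))\ne0$ for some $q=p^2+1$ frequencies.
\item[(S3)] $\Delta^{\rm dag}_W(g(\omega_1),g(\omega_2))\ne0$ for some two frequencies.
\end{description}

Condition (S1) does not involve $W$. Restricted to degree one, it is the linear independence condition of \citet{roy2025}. It holds, for instance, for $g_j=\exp(\theta_j\cos\omega)$ with rationally independent $\theta_j$. Condition (S2) holds almost surely whenever the values at $q$ frequencies are drawn from a joint density. Condition (S3), which serves against acyclic competitors, holds for almost all AR(1) errors, because the two AR(1) parameters map diffeomorphically onto an open set of values at two distinct frequencies in $[0,\pi]$.

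\begin{theorem}
\label{thm:main}
Let $W$ be any matrix with zero diagonal and $I-W$ invertible.
\begin{itemize}
\item[\rm(i)] If $A$ has no ring and {\rm(S1)} or {\rm(S2)} holds, then $W$ is identified, whatever the filters are.
\item[\rm(ii)] If $A$ has a ring, there is a $W'$ with $A'\not\sim A$ that is a competitor for all spectra and all filters.
\end{itemize}
\end{theorem}

The main work is in (i). A dimension count shows that an inequivalent competitor forces a core on which the filters can be varied freely. On this core the error spectra are rational functions of the filter values. Unique factorization restricts their zeros and poles to binomials, and positivity shows that these binomials connect all variables. A descent on the size of the core then leaves only rings.

For DAGs the criterion can be read from the graph. A \emph{root} is a vertex without parents, and a \emph{bridge} is an edge that lies on no cycle of the skeleton.

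\vskip8pt
\noindent\underline{Condition on the true weights:}
\begin{description}
\item[(A1)] $W$ is acyclic, and the total effect $A_{ji}$ is nonzero for every edge $i\to j$.
\end{description}
This condition is implied by faithfulness. It is not imposed on competitors.

\begin{theorem}
\label{thm:dag}
Assume {\rm(A1)}.
\begin{itemize}
\item[\rm(i)] $A$ has no ring if and only if the skeleton is connected and no bridge leaves a root. In that case every competitor has the form $DWD^{-1}$, with $D$ diagonal, under {\rm(S1)} or {\rm(S2)}. Under {\rm(S3)}, every acyclic competitor has this form.
\item[\rm(ii)] Under any one of {\rm(S1)--(S3)}, every acyclic competitor contains each non-bridge edge of $\cG$ with its true direction, and gives each cycle of the skeleton of $\cG$ its true gain.
\item[\rm(iii)] Every DAG that is Markov equivalent to $\cG$ and differs from it only on bridges is the graph of a competitor, for all spectra and all filters.
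\end{itemize}
\end{theorem}

Parts (ii) and (iii) determine exactly which members of the Markov equivalence class fit the data. For a tree, all of them do. For a complete DAG with $p\ge3$, one of the $p!$ does. When $W$ is identified as in (i), equation \eqref{eq:equiv} also identifies all ratios $h_j/h_i$ up to constants, and hence the relative delays.

Under (S2) and (S3), the proofs use $F$ only at the named frequencies, so the filters may vanish elsewhere. The conclusions therefore also apply to several environments that share $W$, have generic error variances, and are each recorded in unknown units. In particular, two \emph{correlation} matrices suffice for Theorem~\ref{thm:dag}(ii).

Two examples show the role of the assumptions. First, linear independence cannot replace (S1). Let $W_{21}=W_{31}=W_{32}=1$ and $g=(x,\,1,\,(3x+2)/(x+1))$, with $x(\omega)>0$ nonconstant. These spectra are linearly independent. For $\sigma=(2,3,1)$, the matrix $L=L^\sigma(AGA^{\T})$ has $L_{32}=L_{12}/L_{13}=(2x+1)/(x+1)$. Its gain is constant, so this ordering gives a competitor. Second, (A1) cannot be dropped. If $W_{21}=W_{32}=1$ and $W_{31}=-1$, then $Y_1$ and $Y_3$ are independent, and $1\to2\leftarrow3$ is the graph of a competitor for all spectra.

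\section{Posterior contraction}
\label{sec:post}

We use the immersion approach \citep{lin2014,chakraborty2021,roy2025}, in which samples from an unrestricted posterior are mapped to the object of interest. Fix two frequencies $\omega_1,\omega_2\in(0,\pi)$ and a tolerance $\tau_T$. A sample $(F_1,F_2)$ of the spectral density at these frequencies is processed as follows.

\begin{description}
\item[Step 1.] For each ordering $\sigma$, compute $L^\sigma(F_1)$ and $L^\sigma(F_2)$, and set the entries of modulus at most $\tau_T$ to zero.
\item[Step 2.] Accept $\sigma$ if the two matrices have the same graph and their gains differ by at most $\tau_T$ on every cycle of its skeleton.
\item[Step 3.] Report the set $E^*$ of directed edges common to all accepted graphs, together with the gains at $F_1$ for the first accepted ordering. If none is accepted, report $E^*=\emptyset$.
\end{description}

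\noindent\underline{Condition on the unrestricted posterior:}
\begin{description}
\item[(P1)] For some $\epsilon_T\to0$ and all $m_T\to\infty$, $\Pi(\max_s\|F_s-F(\omega_s)\|>m_T\epsilon_T\mid X_1,\dots,X_T)\to0$ in true probability.
\end{description}

For example, combine a complex inverse Wishart prior with the Whittle likelihood of the $m$ Fourier frequencies nearest to $\omega_s$, treating the spectral density as constant there. The posterior concentrates within $O(m^{-1/2})$ of the averaged periodogram. If $\sum_k|k|\,\|\mathrm{cov}(X_0,X_k)\|<\infty$, the latter has error $O_P(m^{-1/2}+m/T)$ \citep[Chapter 7]{brillinger1981}. Taking $m\asymp T^{2/3}$ gives (P1) with $\epsilon_T=T^{-1/3}$.

\begin{theorem}
\label{thm:post}
Fix $p$ and the true parameters. Assume {\rm(A1)}, {\rm(P1)}, and {\rm(S3)} at $\omega_1,\omega_2$. Let $\tau_T\to0$, $\tau_T/\epsilon_T\to\infty$ and $m_T\to\infty$. Then the posterior probability of the following event tends to one in true probability: $E^*$ contains only edges of $\cG$, it contains all non-bridge edges, and the gain of every cycle of the true skeleton is reported with error at most $m_T\epsilon_T$. If the skeleton is connected and no bridge leaves a root, the posterior probability that $E^*$ is the whole edge set also tends to one.
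\end{theorem}

\section{Discussion}
\label{sec:disc}

With an unknown filter on each series, a single edge carries no information about its direction. That information is carried by the cycles of the skeleton, around which the filters cancel. For generic spectra, Theorem~\ref{thm:main} shows that the resulting constraints determine the model unless it contains a ring.

Several questions remain open. We have not treated hidden variables or additive measurement noise. The competitors in the negative results may use two-sided filters, so a smaller class of filters could identify more. Theorem~\ref{thm:post} is pointwise in the parameters and its map examines all orderings. Rates for growing $p$, an efficient algorithm, and a numerical study are left for future work.

\section*{Appendix}

Every invertible matrix is equivalent under $\sim$ to some $(I-W)^{-1}$, so we work with arbitrary real invertible $A,A'$ and their inverses $B,B'$. We write $E_S$ for the diagonal indicator matrix of a set $S$, and $\R^S$ for the vectors supported in $S$. Define
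\[
\cK(A,A')=\{g\in(0,\infty)^p:\ UAGA^{\T}U=A'G'A'^{\T}\text{ for some }u\in(\R\setminus\{0\})^p,\ g'\in(0,\infty)^p\}.
\]
This is a semialgebraic cone, and it depends on $A'$ only through its class under $\sim$. We call $A'$ \emph{compatible} with $A$ if this set has dimension $p$, that is, has an interior point. We use the standard facts on projections, fibres and dimensions of semialgebraic sets \citep{bochnak1998}.

Put $M(u)=B'UA$ and $N(u)=M(u)^{-\T}$, so that
\[
M_{kl}=\sum_mB'_{km}A_{ml}\,u_m,\qquad N_{kl}=\sum_mA'_{mk}B_{lm}\,u_m^{-1}.
\]
The equation
\begin{equation}
UAGA^{\T}U=A'G'A'^{\T} \label{eq:basic}
\end{equation}
says that $MGM^{\T}=G'$, or equivalently that
\begin{equation}
M_{kl}\,g_l=g'_k\,N_{kl}\quad\text{for all }k,l. \label{eq:entry}
\end{equation}
It forces $M$ and $N$ to have the same support. On each connected component of this support, it determines the $g_l$ and $g'_k$ from $u$ up to a common factor.

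\begin{lem}[Properties of cores]
\label{lem:core}
Let $A_0$ be a core of $A$.
\begin{itemize}
\item[\rm(a)] Every core of $A_0$ is a core of $A$, and $A_0^{-\T}$ is a core of $A^{-\T}$. If $A$ is connected, so is $A_0$. Every disconnected invertible matrix has a core of order two.
\item[\rm(b)] Let $A'$ arise from $A$ by replacing $VA_0$ with $VA_0'$, where $A'_0$ is invertible. A solution $(t,g_J,g'_J)$ of \eqref{eq:basic} for $(A_0,A'_0)$ extends to a solution for $(A,A')$, for any positive $g_l$, $l\notin J$, by setting $u=t_a$ on $S_a$ and $g'_l=t_a^2g_l$ for the columns $l\notin J$ supported in $S_a$.
\end{itemize}
\end{lem}

\begin{proof}
A partition of the rows of $A_0$ gives a partition of the rows of $A$ by merging the parts $S_a$. This proves the first and third claims of (a). For the last, take $A_0=I$ and let $v_1,v_2$ be columns from the two sides of the matrix. For the second, write
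\begin{equation}
A=\Phi\hat A_0, \label{eq:factor}
\end{equation}
where $\Phi$ is $A$ with the columns $J$ replaced by $V$, and $\hat A_0$ is the identity with its $J\times J$ block replaced by $A_0$. Each column of $\Phi$ is supported in one part. So $\Phi$ is block diagonal up to permutations, and the corresponding column of $\Phi^{-\T}$ is supported in the same part. Now use $A^{-\T}=\Phi^{-\T}\hat A_0^{-\T}$. Part (b) follows from $UV=V\Diag(t)$.
\end{proof}

The two-fold ambiguity of a directed cycle is known \citep{drton2011}. We need the following explicit form.

\begin{lem}[Cycle matrices]
\label{lem:cycle}
Let $\Gamma$ be a cycle matrix of the form \eqref{eq:cycle} with gain $c$. Consider the matrices $\Gamma'$ of the same form with $\Gamma'\Gamma'^{\T}=\Gamma\Gamma^{\T}$, up to the signs of their columns. If $c=-1$, the only one is $\Gamma$. Otherwise there is exactly one more. It has gain $1/c$ and depends continuously on $\Gamma$.
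\end{lem}

\begin{proof}
The off-diagonal entries give $x'_k=x_k\sqrt{t_k}$ and $y'_k=y_k/\sqrt{t_k}$ with $t_k>0$, up to column signs. The diagonal entries give $x_k^2(t_k-1)=y_{k-1}^2(t_{k-1}-1)/t_{k-1}$. If one $t_k$ equals $1$, all do. Otherwise put $s_k=1/(t_k-1)$ and $\rho_k=x_k^2/y_{k-1}^2$. The equations become
\[
s_k=\rho_k(1+s_{k-1}),\qquad\text{where }\textstyle\prod_k\rho_k=c^{-2}.
\]
Going once around the cycle gives $s_n=c^{-2}s_n+b$ with $b>0$. There is no solution if $c=-1$. Otherwise the solution is unique and continuous in $\Gamma$. If $c^2>1$, all $s_k$ are positive. If $c^2<1$, the backward recursion $s_{k-1}=s_k/\rho_k-1$ shows that all $s_k<-1$. In both cases $t_k=1+1/s_k>0$. Finally, $\prod_kt_k=\prod_k(1+s_k)/s_k=c^2$, so the new gain is $c/c^2$.
\end{proof}

\begin{defn}
A pair $(A,A')$ of invertible $n\times n$ matrices, with $n\ge2$ and $A$ connected, is \emph{flexible} if there are real rational functions $g_l(u),g'_k(u)$ of $u=(u_1,\dots,u_n)$ such that \eqref{eq:basic} holds identically, all $2n$ functions are positive on some nonempty open set, and $g_1,\dots,g_n$ are linearly independent over $\R$.
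\end{defn}

Two facts will be used repeatedly. First, in a flexible pair $(AGA^{\T})_{ij}\not\equiv0$ whenever some column of $A$ is nonzero at both $i$ and $j$, by linear independence. Hence $A'$ is connected. Second, if $A$ is connected, then so is $M$, regarded as a matrix of linear forms. Otherwise $E_RM(u)=M(u)E_C$ for all $u$, with $C$ nonempty and proper. Then $E_C$ commutes with $M(\mathbf 1)^{-1}M(u)=BUA$ for all $u$. So the projection $AE_CB$ is diagonal, and $A$ is disconnected.

\begin{lem}[Reduction to a flexible pair]
\label{lem:reduce}
If $A$ is connected and $A'\not\sim A$ is compatible with $A$, then some core of $A$ is the first member of a flexible pair.
\end{lem}

\begin{proof}
Divide the solutions $(u,g)$ of \eqref{eq:basic} into finitely many classes according to the support of $M(u)$. One class $\mathcal S$ projects onto a $p$-dimensional set of vectors $g$. It is invariant under multiplication of $u$ by nonzero scalars, so $\dim\mathcal S\ge p+1$. Let $\mathcal U$ be its projection on $u$. By rescaling the rows of $A'$, we may assume that $\mathbf 1\in\mathcal U$.

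Let the common support have connected components $R_b\times J_b$, $b=1,\dots,m$. They are square because $M(u)$ is invertible. By \eqref{eq:entry}, the fibres of $\mathcal S$ over $\mathcal U$ have dimension at most $m$. For $u\in\mathcal U$ the matrix $M(\mathbf 1)^{-1}M(u)=BUA$ commutes with each $E_{J_b}$, so $U$ commutes with the projections $\Psi_b=AE_{J_b}B$. The diagonal matrices commuting with all $\Psi_b$ are those that are constant on the parts of a certain partition $\Lambda_1,\dots,\Lambda_r$ of the rows. Therefore
\begin{equation}
p+1\le\dim\mathcal U+m\le r+m. \label{eq:count}
\end{equation}

Form the bipartite graph that joins $\Lambda_a$ to $J_b$ when $A_{\Lambda_aJ_b}\ne0$, that is, when $E_{\Lambda_a}\Psi_b\ne0$. It is connected because $A$ is, so it has at least $r+m-1\ge p$ edges. On the other hand, the matrices $E_{\Lambda_a}\Psi_b$ are projections that sum to $I$, so their ranks sum to $p$. Hence the graph is a tree, each nonzero $E_{\Lambda_a}\Psi_b$ has rank one, and \eqref{eq:count} gives $\dim\mathcal U=r$.

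If all $J_b$ were singletons, $B'A$ would be a scaled permutation matrix and $A'\sim A$. So some component $R\times J$ has size $n\ge2$. The space $\col A_{\cdot J}$ is the direct sum of the ranges of the corresponding rank-one projections. It thus has a basis $v_1,\dots,v_n$ supported in the $n$ neighbours of $J$ in the tree, say $\Lambda_1,\dots,\Lambda_n$. Deleting $J$ leaves $n$ subtrees. Let $S_a$ be the set of rows in the subtree containing $\Lambda_a$. Each column outside $J$ is supported in one $S_a$. Thus $A_{\cdot J}=VA_0$ defines a core, which is connected by Lemma~\ref{lem:core}.

For $u\in\mathcal U$, let $t_a$ be its value on $\Lambda_a$, $a\le n$. Then $M(u)_{RJ}=(B'_{R\cdot}V)\Diag(t)A_0$. With $A'_0=(B'_{R\cdot}V)^{-1}$, each point of $\mathcal S$ gives a positive solution $(t,g_J,g'_R)$ of \eqref{eq:basic} for $(A_0,A_0')$. Normalize one coordinate of $g_J$ to $1$. Applying \eqref{eq:entry} along a spanning tree of the component expresses $g_J$ and $g'_R$ as fixed rational functions of $t$. Since $\dim\mathcal U=r$, the vectors $t$ fill a set with nonempty interior. So these functions are positive on an open set and satisfy \eqref{eq:basic} identically. A linear relation among the $g_l$, $l\in J$, would hold throughout $\mathcal S$, whose projection on $g$ has dimension $p$. This is impossible, so $(A_0,A'_0)$ is flexible.
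\end{proof}

We now work in the unique factorization domain $\R[u_1^{\pm1},\dots,u_n^{\pm1}]$, whose units are the nonzero multiples of monomials. Given a flexible pair, call a prime \emph{active} if the $2n$ functions $g_l,g'_k$ do not all have the same order at it. For an active prime, let $C$ and $R$ be the sets of indices $l$ and $k$ at which the largest of these $2n$ orders is attained.

\begin{lem}[Active primes]
\label{lem:active}
Let $(A,A')$ be flexible.
\begin{itemize}
\item[\rm(a)] Every active prime is, up to a unit, a binomial $\ell=u_i-\kappa u_j$ with $\kappa\neq0$. The block $M_{RC^c}$ is $\ell$ times a nonzero constant matrix, and $N_{R^cC}$ is $\ell/(u_iu_j)$ times a nonzero constant matrix. Every entry of $M$ and of $N$ has at most two terms.
\item[\rm(b)] For such a prime, the indices other than $i,j$ split into two sets $P,Q$ such that
\begin{align*}
\col A_{\cdot C^c}&=\R^P\oplus\R v,&\row B_{C\cdot}&=\R^Q\oplus\R w,\\
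\col A'_{\cdot R^c}&=\R^P\oplus\R v',&\row B'_{R\cdot}&=\R^Q\oplus\R w',
\end{align*}
where each of $v,v',w,w'$ has support exactly $\{i,j\}$.
\item[\rm(c)] The graph $\cH$ on $\{1,\dots,n\}$ formed by the pairs $\{i,j\}$ of the active primes is connected.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\ell$ be active. By \eqref{eq:entry}, it divides $M_{RC^c}$ and $N_{R^cC}$. The determinants of $M$ and $N$ are units, so both matrices stay invertible modulo $\ell$. This gives $|R|\le|C|$ and $|R^c|\le|C^c|$, and hence $0<|R|=|C|<n$. By block inversion, $M_{RC^c}$ vanishes identically if and only if $N_{R^cC}$ does. If both vanished, $M$ would be disconnected, since $M$ and $N$ have the same support. So both are nonzero.

A nonzero entry of $M$ or $N$ is a unit if it has one term, and a prime otherwise. Thus $\ell$ is an associate both of a linear form in $u$ and of a linear form in $1/u$. Clearing denominators in a form of the second kind with $s$ terms gives a polynomial of degree $s-1$ with no monomial factor. Hence such an association is possible only when both forms have two terms. This gives the form of $\ell$ and of the two blocks. An entry of $M$ or $N$ with three or more terms would be a prime that does not divide the corresponding entry of the other matrix. By \eqref{eq:entry} it would be active, which is impossible.

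(b) We have $M_{RC^c}=\sum_mu_mB'_{Rm}A_{mC^c}$. By (a), the outer products $B'_{Rm}A_{mC^c}$ vanish for $m\ne i,j$, while those for $i$ and $j$ are nonzero and proportional. The sets
\[
P=\{m\ne i,j:A_{mC^c}\ne0\},\qquad Q=\{m\ne i,j:B'_{Rm}\ne0\}
\]
are therefore disjoint. Also $\col A_{\cdot C^c}\subseteq\R^P\oplus\R v$ and $\row B'_{R\cdot}\subseteq\R^Q\oplus\R w'$, for some $v,w'$ with support $\{i,j\}$. Counting dimensions,
\[
n=|C^c|+|R|\le|P|+|Q|+2\le n.
\]
So $P\cup Q$ contains all the other indices, and both inclusions are equalities. The other two identities follow by taking annihilators.

(c) Suppose that no edge of $\cH$ leaves a nonempty proper set $S$. Divide all $2n$ functions by $g_1$. Each is then a unit times a product of powers of active primes. So each is multiplied by a power of $t$ when $u_S$ is multiplied by $t>0$. Choose a point $u$, with nonzero coordinates, where all the functions are positive and $(AGA^{\T})_{SS^c}\ne0$. At this point put $\bar A=UAG^{1/2}$ and $\bar A'=A'G'^{1/2}$. By \eqref{eq:basic}, there are real diagonal matrices $\mu,\mu'$ such that
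\[
O(t)=t^{-\mu'}\bar A'^{-1}(tE_S+E_{S^c})\bar A\,t^{\mu}
\]
is orthogonal for every $t>0$. Its entries are finite linear combinations of real powers of $t$ and are bounded on $(0,\infty)$. They are therefore constant, and $O(t)=O=\bar A'^{-1}\bar A$. It follows that
\[
\bar A^{-1}(tE_S+E_{S^c})\bar A=O^{\T}t^{\mu'}O\,t^{-\mu}.
\]
Differentiating at $t=1$ shows that $\bar A^{-1}E_S\bar A=O^{\T}\mu'O-\mu$ is symmetric. Then $E_S\bar A\bar A^{\T}$ is symmetric, so $(\bar A\bar A^{\T})_{SS^c}=0$. This contradicts the choice of $u$.
\end{proof}

\begin{lem}[Descent]
\label{lem:descent}
Let $(A,A')$ be flexible, and fix an active prime. Suppose that either
\begin{itemize}
\item[\rm(a)] $Q\ne\emptyset$ and the nonzero columns of $M_{R^cC}$ are constant multiples of one another, or
\item[\rm(b)] $P\ne\emptyset$ and the nonzero rows of $M_{R^cC}$ are constant multiples of one another.
\end{itemize}
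Then a core of $A$ of order less than $n$ is the first member of a flexible pair. If $P$ and $Q$ are both nonempty, then {\rm(a)} or {\rm(b)} holds.
\end{lem}

\begin{proof}
The coefficient of $1/u_i$ in $N_{kl}$ is $A'_{ik}B_{li}$. By Lemma~\ref{lem:active}(a) and \eqref{eq:entry}, there is a nonzero function $\lambda(u)$ with
\begin{equation}
M_{kl}=\lambda\,(A'_{ik}\,g'_k)\,(B_{li}/g_l),\qquad k\in R^c,\ l\in C. \label{eq:rankone}
\end{equation}
So $M_{R^cC}$ has rank one. By unique factorization it is the product of a polynomial column and a polynomial row. Its entries are linear, so one of the factors is constant. This proves the last assertion.

In each case we will find a proper subset $K$ of the rows with $|K|\ge2$, a core $\tilde A$ with rows $K$, and a square matrix $\tilde A'$ such that
\begin{equation}
\Diag(u_K)\,\tilde A\tilde G\tilde A^{\T}\Diag(u_K)=\tilde A'\tilde G'\tilde A'^{\T}. \label{eq:small}
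\end{equation}
Here $\tilde g$ will be a subfamily of $g$, and $\tilde g'$ will be rational and positive on the same open set. This is enough. The left side is invertible, so $\tilde A'$ is. The core $\tilde A$ is connected, and hence so is the matrix $M$ of the new pair. By \eqref{eq:entry}, after division by one of the $\tilde g_l$ all the functions depend on $u_K$ only. Thus $(\tilde A,\tilde A')$ is flexible.

\emph{Case (a).} No two $g_l$ are proportional. So \eqref{eq:rankone} shows that $B_{li}\ne0$ for exactly one $l\in C$. Put $C_1=C\setminus\{l\}$. By Lemma~\ref{lem:active}(b), the rows $C_1$ of $B$ span $\R^Q$. Hence $A_{QC_1^c}=0$ and $A_{QC_1}$ is invertible. Let $Q^+$ be the union of the supports of the columns $C_1$ of $A$. It contains $Q$, and it is larger because $A$ is connected. Since $M_{R^cC_1}\equiv0$, we have $B'_{R^cQ^+}=0$, that is, $\R^{Q^+}\subseteq\col A'_{\cdot R}$. The latter space has dimension $|Q|+1$. So $Q^+=Q\cup\{x\}$ for some $x$, and $\col A'_{\cdot R}=\R^{Q^+}$.

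Let $K=Q^c$. Then $\tilde A=A_{KC_1^c}$ is a core of $A$: the parts are $Q^+$ and the remaining singletons, and the vectors are $e_m$, $m\in K$. Take the Schur complement of the $Q\times Q$ block in \eqref{eq:basic}. On the left we get the left side of \eqref{eq:small}. On the right, the columns $R$ of $A'$ are supported in $Q^+$ and the columns $R^c$ vanish on $Q$. So we get
\[
\gamma\,e_xe_x^{\T}+A'_{KR^c}\Diag(g'_{R^c})(A'_{KR^c})^{\T},
\]
where $\gamma$ is rational and is positive wherever $g'$ is. This is \eqref{eq:small} with the square matrix $\tilde A'=[e_x,A'_{KR^c}]$.

\emph{Case (b).} By \eqref{eq:rankone}, the $g'_k$ with $k\in R^c$ and $A'_{ik}\ne0$ are positive multiples of one another. Rescale these columns of $A'$ so that the $g'_k$ coincide. Then apply a constant orthogonal transformation to these columns so that just one $k\in R^c$ has $A'_{ik}\ne0$. This preserves flexibility, \eqref{eq:rankone}, and the spaces in Lemma~\ref{lem:active}(b).

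Put $R_1=R^c\setminus\{k\}$. The columns $R_1$ of $A'$ span $\R^P$. Hence $B'_{R_1^cP}=0$ and $B'_{R_1P}$ is invertible. Let $P^+$ be the union of the supports of the rows $R_1$ of $B'$. It contains $P$, and it is larger because $A'$ is connected. Since $M_{R_1C}\equiv0$, we have $A_{P^+C}=0$. This gives $|P^+|\le|C^c|=|P|+1$. So $P^+=P\cup\{z\}$, and $z\in\{i,j\}$ because $A_{QC^c}=0$.

Let $K=P^+$. Then $\tilde A=A_{KC^c}$ is a core of $A$: the parts are the singletons of $P$, with unit vectors, and $Q\cup\{i,j\}$, with the vector $v/v_z$. Take the $K\times K$ block of \eqref{eq:basic}. On the left we get the left side of \eqref{eq:small}. The columns of $A'_{KR_1^c}$ lie in the kernel of $B'_{R_1K}$, which is spanned by one vector $a$. So on the right we get
\[
\gamma\,aa^{\T}+A'_{KR_1}\Diag(g'_{R_1})(A'_{KR_1})^{\T},
\]
where $\gamma$ is a nonnegative combination of the functions $g'$. The combination is nonzero because the block is invertible. This is \eqref{eq:small} with $\tilde A'=[a,A'_{KR_1}]$.
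\end{proof}

\begin{lem}[Flexibility forces a ring]
\label{lem:ring}
If $(A,A')$ is flexible, then $A$ has a ring.
\end{lem}

\begin{proof}
We use induction on $n$. For $n=2$, $A$ is itself a ring. Let $n\ge3$. If (a) or (b) of Lemma~\ref{lem:descent} holds for some active prime, the claim follows by induction and Lemma~\ref{lem:core}(a). Assume that neither ever holds. Then each active prime has one of two types. It has \emph{row type} if $Q=\emptyset$. In this case $|R|=|C|=1$, and the row $C$ of $B$ and the row $R$ of $B'$ have support $\{i,j\}$. It has \emph{column type} if $P=\emptyset$. In this case $|R^c|=|C^c|=1$, and the column $C^c$ of $A$ and the column $R^c$ of $A'$ have support $\{i,j\}$.

Suppose that both types occur. Since $\cH$ is connected and $n\ge3$, there are a prime $\ell$ of row type and a prime $\tilde\ell$ of column type whose edges share exactly one vertex. Let $R=\{k\}$ and $C=\{l\}$ belong to $\ell$. The column of $A$ given by $\tilde\ell$ has nonzero inner product with row $l$ of $B$, so it is column $l$. Likewise, the column of $A'$ given by $\tilde\ell$ is column $k$. The sets belonging to $\tilde\ell$ are therefore $\tilde R=R^c$ and $\tilde C=C^c$. By Lemma~\ref{lem:active}(a), $M_{R^cC}$ is $\tilde\ell$ times a constant matrix. Then Lemma~\ref{lem:descent}(b) holds for $\ell$, a contradiction.

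Suppose next that all active primes have column type, and fix a spanning tree of $\cH$. Each of $A$ and $A'$ has $n-1$ columns whose supports are the edges of this tree. Let $a$ and $a'$ be the remaining columns, and let $b$ and $b'$ be the corresponding rows of $B$ and $B'$. These rows are nonzero and annihilate the respective tree columns, so they have no zero entry. Now $b'Ua$ is an entry of $M$, and $bU^{-1}a'$ is an entry of $N$. By Lemma~\ref{lem:active}(a), each of $a$ and $a'$ has at most two nonzero entries.

If the support of $a$ lies within an edge of the tree, then $a$ and the column of that edge give a core of order two. Its parts are the two sides of the edge. Otherwise $a$ closes a cycle of length at least three. The rows and columns of this cycle give a core that is a cycle matrix $\Gamma$, whose parts are the trees attached to the cycle. It remains to exclude that $\Gamma$ has gain $-1$.

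The off-diagonal entry of $AGA^{\T}$ indexed by the support of $a$ is nonzero. So $a'$ has the same support as $a$, and $A'$ contains a cycle matrix $\Gamma'$ with the same pattern as $\Gamma$. Let $K$ be the set of rows on the cycle. The rows outside $K$ meet only the columns off the cycle, and these are equal in number. Taking the Schur complement of the $K^c\times K^c$ block in \eqref{eq:basic} gives \eqref{eq:small} with $\tilde A=\Gamma$ and $\tilde A'=\Gamma'$. If the gain were $-1$, Lemma~\ref{lem:cycle} would give $\Diag(u_K)\Gamma\tilde G^{1/2}=\Gamma'\tilde G'^{1/2}$ up to column signs, for $u$ in an open set. Comparing the two entries of a column would then fix a ratio $u_i/u_j$ on that set, which is impossible.

The last three paragraphs use only the tree columns, equation \eqref{eq:basic}, positivity, and the bound of two terms. If all active primes have row type, apply them to $(A^{-\T},A'^{-\T},1/u,1/g,1/g')$. This satisfies the inverse of \eqref{eq:basic} and exchanges $M$ and $N$. We obtain a ring of $A^{-\T}$, and hence of $A$ by Lemma~\ref{lem:core}(a).
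\end{proof}

\begin{lem}[Exceptional spectra]
\label{lem:generic}
There are nonzero polynomials $\Delta_W$ and $\Delta^{\rm dag}_W$ with the following property. Assume {\rm(S1)} or {\rm(S2)}, or assume {\rm(S3)} and that $W'$ is acyclic. If $g(\omega)\in\cK(A,A')$ at all frequencies used in the condition, then $A'$ is compatible with $A$. Every competitor satisfies $g(\omega)\in\cK(A,A')$ for all $\omega$.
\end{lem}

\begin{proof}
For a competitor and a fixed $\omega$, the complex matrix $U=H'^{-1}H$ satisfies $U\Sigma U^*=\Sigma'$, where $\Sigma=AGA^{\T}$ and $\Sigma'=A'G'A'^{\T}$ are real. So $u_i\bar u_j$ is real whenever $\Sigma_{ij}\ne0$. Removing a common phase on each connected component of the graph of $\Sigma$ makes $U$ real. This proves the last assertion.

If $A'$ is not compatible, a nonzero polynomial vanishes on $\cK(A,A')$. As this set is a cone, the homogeneous components of the polynomial vanish on it too. This settles (S1).

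For (S2), consider the tuples $(A',g^1,\dots,g^q)$ with $A'$ not compatible and all $g^s\in\cK(A,A')$. They form a semialgebraic set of dimension at most $p^2+q(p-1)<qp$. Let $\Delta_W$ be a nonzero polynomial vanishing on its projection to $(g^1,\dots,g^q)$.

For (S3), put $A^\sigma(g)=\{I-L^\sigma(AGA^{\T})\}^{-1}$. If $W'$ has topological order $\sigma$ and $g^1\in\cK(A,A')$, then $A'\sim A^\sigma(g^1)$ by \eqref{eq:equiv}. Consider the pairs $(g^1,g^2)$ such that, for some $\sigma$, $A^\sigma(g^1)$ is not compatible and $g^2\in\cK(A,A^\sigma(g^1))$. They form a semialgebraic set of dimension at most $2p-1$. Let $\Delta_W^{\rm dag}$ be a nonzero polynomial vanishing on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) A matrix without a ring is connected, by Lemma~\ref{lem:core}(a). Lemmas~\ref{lem:reduce}, \ref{lem:ring} and \ref{lem:core}(a) then show that
\begin{equation}
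\text{if $A$ has no ring and $A'$ is compatible with $A$, then $A'\sim A$.} \label{eq:rigid}
\end{equation}
By Lemma~\ref{lem:generic}, every competitor is compatible.

(ii) Let $A_0$ be a ring. We find a fixed $A'_0$ for which \eqref{eq:basic} has a solution depending continuously on $g_J\in(0,\infty)^n$. Lemma~\ref{lem:core}(b) extends it to $(A,A')$, and the filters $h'_j=h_j/u_j$ then reproduce $F$.

For $n=2$, take $A'_0=\bigl(\begin{smallmatrix}1&1\\1&-s\end{smallmatrix}\bigr)$ with $s>0$. For $g'=(1,x^2)$, the correlation in $A_0'G'A_0'^{\T}$ is $\cos(\arctan x+\arctan sx)$. This is a homeomorphism from $x\in(0,\infty)$ onto $(-1,1)$. We match the correlation by the choice of $x$, and the two variances by the choice of $u$. The matrix $A'$ has a $2\times2$ submatrix with cross-ratio $A'_{ik}A'_{jl}/(A'_{il}A'_{jk})=-s$. The finite set of all cross-ratios of a matrix is invariant under $\sim$. So $A'\not\sim A$ for all but finitely many $s$.

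Let $A_0$ be a cycle matrix with gain $c\ne-1$. Take $A'_0$ with the same pattern and gain $1/c$. Lemma~\ref{lem:cycle}, applied to $A_0\Diag(g_J)^{1/2}$, gives a second square root with gain $1/c$ that is continuous in $g_J$. Cycle matrices with equal pattern and gain differ by row and column scalings, found by matching successive entries around the cycle. These scalings give the continuous solution. In both $A$ and $A'$, the columns $J$ are exactly those that meet more than one part. So $A'\sim A$ would imply $A'_0\sim A_0$. The column permutation would be trivial because the columns have distinct supports. This would give $c=1/c$, which is false. If $A_0^{-\T}$ is the cycle matrix, apply this construction to $A^{-\T}$ and $1/g$, and invert \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
(i) A disconnected matrix has a ring, so assume that $A$ is connected. A \emph{transversal} is a choice of nonzero entries, one in each row and each column. Since $A$ and $A^{-\T}$ are triangular in a topological order, their only transversal is the diagonal. Let $A_0$ be a core. The matrix $\Phi$ in \eqref{eq:factor} has a transversal, which pairs each $v_a$ with a row $i_a\in S_a$. The rows $i_a$ of $A_{\cdot J}$ are nonzero multiples of the rows of $A_0$. So every transversal of $A_0$ extends to one of $A$. It follows that $A_0$ has only one transversal and that $J=\{i_1,\dots,i_n\}$. Likewise $A_0^{-\T}$ has only one. A cycle matrix has two, so every ring has order two.

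Consider such a ring. It is connected and has one transversal. After relabelling and rescaling $v_1,v_2$, we have $J=\{k,l\}$ with $k\in S_1$, $l\in S_2$, and \eqref{eq:factor} reads
\begin{equation}
A=\Phi(I+\gamma e_le_k^{\T}),\qquad B=(I-\gamma e_le_k^{\T})\Phi^{-1},\qquad\gamma\ne0. \label{eq:link}
\end{equation}
Here $\Phi$ is block diagonal for $(S_1,S_2)$, because $A$ has a nowhere zero diagonal. Thus $l$ is the only row of $B$ that meets both parts, and its restriction to $S_1$ is $-\gamma B_{k\cdot}$. The edges between the parts are therefore $k\to l$ and the edges $m\to l$ for the parents $m$ of $k$. For such an $m$, \eqref{eq:link} gives $A_{lm}=0$, contrary to (A1). So $k$ is a root and $k\to l$ is a bridge. Conversely, a bridge $k\to l$ leaving a root gives \eqref{eq:link}, with $\gamma=W_{lk}$ and $\Phi^{-1}$ equal to $B$ with this edge deleted. The remaining statements of (i) follow from \eqref{eq:rigid} and Lemma~\ref{lem:generic}.

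(ii) By Lemma~\ref{lem:generic}, it suffices to treat an acyclic $W'$ for which $A'$ is compatible with $A$. Let $S$, with $|S|>1$, be a connected component of the skeleton after all bridges are deleted. We show that $W'_{SS}$ is diagonally similar to $W_{SS}$. Paths between vertices of $S$ stay in $S$. So $A_{SS}=(I-W_{SS})^{-1}$, and $W_{SS}$ satisfies (A1). By (i), $A_{SS}$ has no ring.

Let $\sigma$ be a topological order of $W'$. Every $L$ diagonally similar to $W'$ satisfies
\begin{equation}
L_{ji}=0\ \text{ if }W'_{ji}=0,\qquad
\prod_{\rm forward}L_{ji}\prod_{\rm backward}W'_{ji}=\prod_{\rm backward}L_{ji}\prod_{\rm forward}W'_{ji}, \label{eq:toric}
\end{equation}
with one product equation for each cycle of the skeleton of $W'$. These equations are invariant under diagonal similarity of $L$. By compatibility and \eqref{eq:equiv}, they hold for $L=L^\sigma(AGA^{\T})$ on an open set of $g$. This matrix is rational in $g$, so they hold for all positive $g$.

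Multiplying all bridge weights of $W$ by $t>0$ is a diagonal similarity, because contracting the components leaves a forest. So \eqref{eq:toric} holds for the modified $W$ and all positive $g$. By continuity it also holds at $t=0$. There $L$ is block diagonal, with block $L_{SS}=L^\sigma(A_{SS}G_{SS}A_{SS}^{\T})$. The skeleton of this block is connected. Otherwise $A_{SS}G_{SS}A_{SS}^{\T}$ would be block diagonal, and so would its regression matrix $W_{SS}$ in the true order.

A diagonal similarity makes $L_{SS}$ agree with $W'_{SS}$ on a spanning tree of that skeleton. Any other edge of $W'_{SS}$ closes a cycle with the tree, so \eqref{eq:toric} forces agreement everywhere. Since $g$ was arbitrary, $(I-W'_{SS})^{-1}$ is compatible with $A_{SS}$. Now \eqref{eq:rigid} gives the claim.

(iii) An edge $k\to l$ is \emph{covered} if the parents of $l$ are exactly $k$ and the parents of $k$. By \citet[Theorem 2]{chickering1995}, two Markov equivalent DAGs are joined by a sequence of reversals of covered edges, in which only the edges where they differ are reversed. So it suffices to reverse one covered bridge $k\to l$, of weight $\gamma$ say. A common parent would put this edge on a triangle. Hence $k$ is a root and is the only parent of $l$.

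Put $g'_l=\gamma^2g_k+g_l$ and $\phi=g_k/g'_l$. At each frequency, the regression of $Y_k$ on $Y_l$ has coefficient $\gamma\phi$ and residual spectrum $\phi g_l$. Apply the filter $1/\phi$ to all structural variables on the side of the bridge that contains $k$, and replace their $h_m$ by $\phi h_m$. This leaves $X$ unchanged. The new variables satisfy \eqref{eq:model} with independent errors, with an edge $l\to k$ of weight $\gamma$ in place of $k\to l$, and with all other weights as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Choose $m'_T\to\infty$ with $m'_T=o(m_T)$ and $m'_T\epsilon_T=o(\tau_T)$. By (P1), it suffices to consider samples with $\max_s\|F_s-F(\omega_s)\|\le m'_T\epsilon_T$. There are finitely many maps $L^\sigma$, and they are smooth. So for large $T$, Step 1 recovers the support of every $L^\sigma(F(\omega_s))$, and all gains have error $O(m'_T\epsilon_T)$.

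By \eqref{eq:equiv}, these supports and gains are those of the real matrices $W^\sigma_s=L^\sigma(AG(\omega_s)A^{\T})$. Two acyclic matrices with the same graph are diagonally similar exactly when their gains agree, as one sees by matching a spanning forest. Hence, for large $T$, Step 2 accepts $\sigma$ if and only if $W^\sigma_1$ and $W^\sigma_2$ are diagonally similar.

A topological order of $\cG$ is accepted and has graph $\cG$, so $E^*$ contains only true edges. For any accepted $\sigma$, put $W'=W^\sigma_1$. Then $g(\omega_1)$ and $g(\omega_2)$ lie in $\cK(A,A')$, so $A'$ is compatible with $A$ by Lemma~\ref{lem:generic}. The proof of Theorem~\ref{thm:dag}(ii) shows that $W'$ contains all non-bridge edges of $\cG$ and has the true gains on their cycles. If the skeleton is connected and no bridge leaves a root, then \eqref{eq:rigid} and Theorem~\ref{thm:dag}(i) show that the graph of $W'$ is $\cG$.
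\end{proof}

\end{document}
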